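# Pointwise and Uniform Lipschitz Continuity of Normal Extremal Controls under Dependent State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normal extremals of control-affine problems with a cost strongly convex in the control, finitely many smooth state constraints, and smooth convex time-varying control inequalities. Shvartsman and Vinter proved that the control is Lipschitz continuous when the active constraints are positively linearly independent. Assuming a lower semicontinuous control set and a constant rank condition on the control constraints alone, we show that the control is pointwise Lipschitz at every time, with no qualification of the state constraints. Its derivative is bounded almost everywhere in terms of a Hoffman constant of the active gradients. Uniform Lipschitz continuity follows under a constant positive linear dependence condition. For prescribed Lipschitz gradients depending only on time, this condition, imposed on all subfamilies, is necessary and sufficient for all normal extremals of all problems with those gradients to have Lipschitz controls. Without it, uniform Lipschitz continuity can fail for a linear-quadratic problem with polynomial coefficients. The regularity results extend to nonlinear dynamics and mixed constraints when the control is continuous and a strengthened Legendre condition holds.

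**Key Words.** Optimal control, state constraints, Lipschitz controls, constraint qualifications.

**AMS Subject Classification.** Primary: 49N60. Secondary: 49K15, 90C31.

## 1 Introduction

The subject of this paper is the regularity in time of solutions to

$$
(\mathcal P)\quad\left\{\begin{array}{l}
\text{Minimize } g(x(S),x(T))+\int_S^T L(t,x(t),u(t))\,dt\\
\text{over } x\in W^{1,1}([S,T];\mathbb R^n)\text{ and measurable }u:[S,T]\to\mathbb R^m\text{ such that}\\
\dot x(t)=f(t,x(t))+G(t,x(t))u(t)\quad\text{a.e.},\\
h_j(t,x(t))\le 0\quad\text{for all } t,\quad j=1,\dots,r,\\
u(t)\in U(t):=\{u: d_i(t,u)\le 0,\ i=1,\dots,l\}\quad\text{a.e.},\\
(x(S),x(T))\in C.
\end{array}\right.
$$

Here $C$ is closed, and $r$ or $l$ may be zero. A pair $(x,u)$ that meets the constraints is called a process. Along a process $(\bar x,\bar u)$, the control acts on the constraints through the vectors

$$
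b_j(t)=G^T(t,\bar x(t))\nabla_xh_j(t,\bar x(t)),\qquad c_i(t)=\nabla_ud_i(t,\bar u(t)).\tag{1.1}
$$

Hager [10] proved that optimal controls of linear-convex problems are Lipschitz continuous if the active vectors (1.1) are uniformly linearly independent. Malanowski [13] allowed dynamics nonlinear in the state. For a fixed control set, Galbraith and Vinter [9] found that one need only exclude relations in which the $b_j$ have non-negative coefficients. Shvartsman and Vinter [17, Theorem 3.2] established Lipschitz continuity of normal extremals of $(\mathcal P)$ under such a positive linear independence condition:

**(PLI)** At no time do the active vectors satisfy a nontrivial relation $\sum_j\alpha_jb_j(t)+\sum_i\gamma_ic_i(t)=0$ with all $\alpha_j\ge0$.

Theirs is the theorem we improve. Bonnans and Hermant [7] and Bonnans [6] went on to treat mixed constraints and state constraints of arbitrary order, under independence conditions on the constraints differentiated to their respective orders. Frankowska [8] obtained continuous differentiability of optimal trajectories for differentiable Hamiltonians. Bettiol and Frankowska [4] obtained Hölder estimates under monotonicity conditions in directions normal to the constraints.

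These results leave two questions. How much of the Lipschitz property survives when the state constraints are arbitrarily dependent? And how far can (PLI) be relaxed without losing any of it? Under the smoothness and convexity hypotheses of Section 3, and a constant rank condition involving only the $d_i$, we give the following answers for normal extremals.

1. With no qualification of the state constraints, for *every* $t\in[S,T]$ there is $k_t<\infty$ such that
$$|\bar u(s)-\bar u(t)|\le k_t|s-t|\quad\text{for all }s\in[S,T].\tag{1.2}$$
Moreover $|\dot{\bar u}|\le k(1+\kappa)$ a.e., where $\kappa(t)$ is a Hoffman constant of the active vectors (Theorem 3.1).

2. The control is Lipschitz continuous if every active subfamily that violates (PLI) at some time remains linearly dependent at nearby times (Theorem 3.2).

3. For prescribed Lipschitz vectors (1.1) depending on time alone, this persistence of dependence is exactly what guarantees Lipschitz controls for all choices of the remaining data (Theorem 4.2). Smoothness of the data is no substitute for it (Example 4.1).

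We keep the description of $U(t)$ by inequalities throughout. For control sets that are only Lipschitz in the Hausdorff metric, (1.2) is false by [17, Example 4.1].

The proofs in [9, 17] first show that the state constraint multipliers have bounded densities. That route is closed here, since the multipliers may have atoms. We instead freeze the vectors (1.1) at one time and bound the oscillation of the control using only which constraints become active (Lemma 5.4). The induction in that lemma is in the spirit of [10, 9, 17]. Its statement was suggested by the boundedness theorems of Block and Levin [5] for the perceptron and of Meshulam [14] for products of projections; see also [3]. The distinction between pointwise and uniform Lipschitz behavior is familiar in parametric programming [16].

We write $|\cdot|$ for the Euclidean norm and call a function satisfying (1.2) *pointwise Lipschitz at $t$*. Families of vectors are indexed, so a family with a repeated vector is linearly dependent. Neighborhoods of times are relative to $[S,T]$.

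## 2 The Maximum Principle and Normal Extremals

Put $\mathcal H(t,x,q,u)=\langle q,f(t,x)+G(t,x)u\rangle-L(t,x,u)$. Below, $\partial$ and $N_C$ denote the limiting subdifferential and normal cone.

**Definition 2.1** A process $(\bar x,\bar u)$ is a *normal extremal* if there are $p\in W^{1,1}$ and finite non-negative Borel measures $\mu_1,\dots,\mu_r$ such that, with

$$q(t)=p(t)+\sum_j\int_{[S,t)}\nabla_xh_j(s,\bar x(s))\,\mu_j(ds),\tag{2.1}$$

the following hold:

$$\operatorname{supp}\mu_j\subset\{t:h_j(t,\bar x(t))=0\},\tag{2.2}$$

$$-\dot p(t)\in\operatorname{co}\partial_x\mathcal H(t,\bar x(t),q(t),\bar u(t))\quad\text{a.e.},\tag{2.3}$$

$$\mathcal H(t,\bar x(t),q(t),\bar u(t))=\max_{u\in U(t)}\mathcal H(t,\bar x(t),q(t),u)\quad\text{a.e.},\tag{2.4}$$

$$\Big(p(S),\,-q(T)-\sum_j\mu_j(\{T\})\nabla_xh_j(T,\bar x(T))\Big)\in(\partial g+N_C)(\bar x(S),\bar x(T)).\tag{2.5}$$

These are the conditions of the Maximum Principle [18] with cost multiplier one. Criteria for a minimizer to satisfy them are given in [9]. Conversely, a normal extremal of a convex problem with affine dynamics is a minimizer.

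Like [17], we assume normality, and (1.2) can fail without it. On $[0,1]$, the constraints $\dot x=u$, $\pm(x^2-t^3)\le0$, $x(1)=1$ admit only the control $u(t)=\frac32\sqrt t$.

## 3 Conditions for Pointwise and Uniform Lipschitz Continuity

Fix a normal extremal $(\bar x,\bar u)$ and a tube $\Omega=\{(t,x):|x-\bar x(t)|\le\bar\varepsilon\}$, with $\bar\varepsilon>0$. Our hypotheses are as follows.

**(H1)** $f$, $G$, $L$ and $g$ are locally Lipschitz.

**(H2)** Each $h_j$ is $C^1$ on $\Omega$, with locally Lipschitz gradient.

**(H3)** $U(\cdot)$ has nonempty values and is lower semicontinuous.

**(H4)** For $(t,x)\in\Omega$, $L(t,x,\cdot)$ is $C^2$ and $\nabla^2_{uu}L\ge\sigma\,\mathrm{Id}$, for a fixed $\sigma>0$. The map $\nabla_uL$ is locally Lipschitz on $\Omega\times\mathbb R^m$.

**(H5)** Each $d_i(t,\cdot)$ is convex and $C^2$, and $d_i$ and $\nabla_ud_i$ are locally Lipschitz.

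Lipschitz continuity of the gradients is meant jointly in all variables, which is how it is used in [17, Section 5]. By Lemma 5.1, $\bar u$ has a continuous representative, and we always use it. Let

$$\mathcal J(t)=\{j:h_j(t,\bar x(t))=0\},\qquad\mathcal T(t)=\{i:d_i(t,\bar u(t))=0\}.$$

The last hypothesis concerns the control constraints only.

**(CR)** At each $t\in[S,T]$, one of the following holds:

- (a) for every $I\subset\mathcal T(t)$, the rank of $\{\nabla_ud_i(s,u)\}_{i\in I}$ is constant for $(s,u)$ near $(t,\bar u(t))$;
- (b) the same is true with $s=t$ held fixed, and some $\xi$ satisfies $\langle c_i(t),\xi\rangle<0$ for all $i\in\mathcal T(t)$.

Alternative (a) is Janin's constant rank condition [12]; for its use in deriving multiplier rules in optimal control, see [2]. It follows from linear independence of the active $c_i(t)$, which is assumed in [17]. Alternative (b) covers every strictly feasible system of inequalities affine in $u$.

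Define the cone

$$K(t)=\Big\{\sum_{j\in\mathcal J(t)}\alpha_jb_j(t)+\sum_{i\in\mathcal T(t)}\gamma_ic_i(t):\ \alpha_j\ge0,\ \gamma_i\in\mathbb R\Big\}.$$

Let $\kappa(t)$ be the least $\kappa\ge0$ such that each $y\in K(t)$ has a representation of this form with $\sum\alpha_j+\sum|\gamma_i|\le\kappa|y|$. This is a constant of the kind occurring in Hoffman's error bound [11]. It is finite whatever relations the active vectors satisfy (Lemma 5.3).

**Theorem 3.1** *Let $(\bar x,\bar u)$ be a normal extremal, and assume (H1)–(H5) and (CR). Then:*

*(i) $\bar u$ is pointwise Lipschitz at every $t\in[S,T]$.*

*(ii) $\bar u$ is differentiable a.e., and there is a constant $k$ such that*
$$|\dot{\bar u}(t)|\le k(1+\kappa(t))\quad\text{a.e.}\tag{3.1}$$

*(iii) If $\kappa$ is majorized a.e. on a subinterval by an $L^\alpha$ function, $1\le\alpha\le\infty$, then $\bar u\in W^{1,\alpha}$ on that subinterval.*

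Call a family $\{b_j\}_{j\in J}\cup\{c_i\}_{i\in I}$ *positively dependent at $t$* if

$$\sum_{j\in J}\alpha_jb_j(t)+\sum_{i\in I}\gamma_ic_i(t)=0$$

for some $\alpha_j\ge0$ and $\gamma_i\in\mathbb R$, not all zero. We use the following version of the constant positive linear dependence condition of Qi and Wei [15].

**(CPLD)$_t$** If $J\subset\mathcal J(t)$, $I\subset\mathcal T(t)$ and the corresponding family is positively dependent at $t$, then $\{b_j(s)\}_{j\in J}\cup\{c_i(s)\}_{i\in I}$ is linearly dependent for all $s$ near $t$.

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, $\bar u$ is Lipschitz continuous on a neighborhood of each $t$ at which (CPLD)$_t$ holds. These times include a dense open subset of $[S,T]$. If (CPLD)$_t$ holds for all $t$, then $\bar u$ is Lipschitz continuous on $[S,T]$.*

Under (PLI) no active family is positively dependent, so we recover [17, Theorem 3.2]. The condition also holds in the following situations, in which (PLI) can fail.

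- Every subfamily has locally constant rank. For example, the vectors (1.1) may be constant, with arbitrary relations among them.
- There are equality state constraints, written as pairs of inequalities, and (PLI) holds when each pair is counted once with a coefficient of either sign.
- Any number of state constraints with $b_j\equiv0$ is added to a system satisfying (CPLD). Thus constraints of order two or more need no independence condition at any order.

The proofs apply also to dynamics $\dot x=F(t,x,u)$ and mixed constraints $d_i(t,x,u)\le0$. In that setting we abbreviate $d_i(t,\bar x(t),u)$ to $d_i(t,u)$, and replace $G$ in (1.1) by $F_u(t,\bar x(t),\bar u(t))$. Put

$$\Lambda(t,u,q,\beta)=L(t,\bar x(t),u)-\langle q,F(t,\bar x(t),u)\rangle+\sum_i\beta_id_i(t,u),$$

$$\mathcal M(t,q)=\{\beta\in\mathbb R^l_+:\ \beta_i=0\text{ for }i\notin\mathcal T(t),\ \ \nabla_u\Lambda(t,\bar u(t),q,\beta)=0\}.$$

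**Theorem 3.3** *Let $F$, $L$ and the $d_i$ be $C^2$ in $u$ and, together with their first $u$-derivatives, locally Lipschitz on $\Omega\times\mathbb R^m$. Let $(\bar x,\bar u)$ be a process with $\bar u$ continuous. Let $q$ be given by (2.1), where $p$ is Lipschitz and the finite measures $\mu_j\ge0$ satisfy (2.2). Assume (H2), (CR) and:*

**(S)** *$\mathcal M(t,q(t))\ne\emptyset$ for a.e. $t$.*

**(L)** *There is $\sigma>0$ such that, for each $t$ and each one-sided limit $q_0$ of $q$ at $t$, some $\beta\in\mathcal M(t,q_0)$ satisfies*
$$\langle\nabla^2_{uu}\Lambda(t,\bar u(t),q_0,\beta)\xi,\xi\rangle\ge\sigma|\xi|^2\quad\text{whenever }\beta_i\langle c_i(t),\xi\rangle=0\text{ for all }i.$$

*Then the conclusions of Theorems 3.1 and 3.2 hold.*

These theorems concern the control only. We assert nothing about uniqueness or regularity of the multipliers.

## 4 Necessity of the Dependence Condition

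The constants $k_t$ in (1.2) need not be bounded, even for polynomial data.

**Example 4.1** Identify $\mathbb R^2$ with $\mathbb C$, and let $\rho=3+\mathrm i$, $\rho^*=3-\mathrm i$. With state $(x,y,z)\in\mathbb R\times\mathbb C^2$ and control $(u,v)\in\mathbb R\times\mathbb C$, consider

$$
\left\{\begin{array}{l}
\text{Minimize }\frac12\int_0^1(u^2+|v|^2)\,dt\quad\text{subject to}\\
\dot x=t^2u,\qquad\dot y=tv-\rho z,\qquad\dot z=v,\\
x+\operatorname{Re}z\le t^3+t^{10},\qquad\pm\operatorname{Re}y\le0,\qquad\pm\operatorname{Im}y\le0,\\
(x,y,z)(0)=(0,0,0),\qquad(x,y,z)(1)=(1,0,1).
\end{array}\right.
$$

There are no control constraints, and (H1)–(H5) and (CR) hold. We show that the unique minimizer is a normal extremal whose control is not Lipschitz.

Every process has $y=0$, hence $z=t^\rho$ and $v=\bar v:=\rho t^{\rho-1}$. The first state constraint becomes

$$x(t)\le\psi(t):=t^{10}+t^3(1-\cos\log t).$$

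Let $\Psi(s)=\psi(s^{1/5})$, and let $X$ be the greatest convex minorant of $\Psi$ on $[0,1]$. Then $s^2\le X(s)\le\Psi(s)$, with equality at $0$ and at $s_k=t_k^5$, where $t_k=e^{-2\pi k}$, $k\ge0$. The function $X$ is locally affine where $X<\Psi$ and is differentiable at contact points. Also $X'(s_k)=2s_k$, so monotonicity gives $0\le X'(s)\le 2e^{10\pi}s$.

Thus $Q(t)=5X'(t^5)$ is continuous, nondecreasing and $O(t^5)$. The functions $\bar x(t)=X(t^5)$ and $\bar u=t^2Q$ complete a process, and the measure $dQ$ is supported where $\bar x=\psi$.

Take $dQ$ as the multiplier of the first constraint, and put

$$q_x=Q,\qquad q_y(t)=t^{-1-\rho^*}\int_0^t\tau^{\rho^*}d(\bar v-Q)(\tau),\qquad q_z=\bar v-tq_y.$$

The variation of $\bar v-Q$ on $[0,t]$ is $O(t^2)$, so $q_y(t)=O(t)$. The identity

$$t\,dq_y=d(\bar v-Q)-(1+\rho^*)q_y\,dt$$

then shows that $q_y$ has variation $O(t)$ on $[t/2,t]$, and hence bounded variation on $[0,1]$. The Jordan decompositions of the real and imaginary parts of $dq_y$ supply the other four multipliers.

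The same identity gives $dq_z=\rho^*q_y\,dt+dQ$, which is the adjoint equation for $z$. The maximum condition reads $\bar u=t^2q_x$, $\bar v=tq_y+q_z$, and (2.5) is void. So the process is a normal extremal. By strict convexity it is the unique minimizer.

For $k\ge1$ we have $\Psi''(s_k)\ge2$. The tangent to $\Psi$ at $s_k$ is also tangent to $s^2$, so it lies strictly below $\Psi$ at all other points. The tangents at nearby points then lie below $\Psi$ as well, by local convexity near $s_k$ and by compactness elsewhere. Hence $X=\Psi$ near $s_k$. Near $t_k$, therefore,

$$\bar u(t)=t^{-2}\dot\psi(t)=10t^7+3(1-\cos\log t)+\sin\log t,$$

and $\dot{\bar u}(t_k)=70t_k^6+1/t_k\to\infty$.

In this example (CPLD)$_t$ fails only at $t=0$. The next theorem shows that, for gradients depending on time alone, any failure produces a non-Lipschitz control for some choice of the other data.

Fix Lipschitz functions $b_1,\dots,b_r,c_1,\dots,c_l:[S,T]\to\mathbb R^m$. Let $\mathscr C$ be the class of problems $(\mathcal P)$, of any state dimension, which satisfy (H1), (H2), (H4) and (H5) with $\Omega=[S,T]\times\mathbb R^n$, have nonempty sets $U(t)$, and obey

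$$G^T(t,x)\nabla_xh_j(t,x)\equiv b_j(t),\qquad\nabla_ud_i(t,u)\equiv c_i(t).$$

**Theorem 4.2** *The following are equivalent.*

*(i) For every $t$, each subfamily of $b_1,\dots,b_r,c_1,\dots,c_l$ that is positively dependent at $t$ is linearly dependent at all nearby times.*

*(ii) Every normal extremal of every problem in $\mathscr C$ has a Lipschitz control.*

*If (i) fails, $\mathscr C$ contains a linear-quadratic problem whose unique minimizer is a normal extremal with a non-Lipschitz control.*

The necessity refers to the class $\mathscr C$. An individual extremal may be Lipschitz although (i) fails.

## 5 Preliminary Analysis

The first lemma is essentially [17, Lemmas 5.2 and 5.3(i)]. We include the argument because (H3) is weaker than the hypothesis used there. Write $\phi_j(t)=h_j(t,\bar x(t))$.

**Lemma 5.1** *Under (H1)–(H5), the control of a normal extremal has a continuous representative, and $p$ is Lipschitz.*

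**Proof.** Let $\Phi(t,y)$ be the unique minimizer of $L(t,\bar x(t),u)-\langle y,u\rangle$ over $U(t)$. Suppose $(t_k,y_k)\to(t,y)$. By (H3) there are $v_k\in U(t_k)$ tending to $\Phi(t,y)$. Comparison with $v_k$ and (H4) show that $\Phi(t_k,y_k)$ is bounded, and that each of its cluster points solves the limiting problem. So $\Phi$ is continuous.

By (2.4) we may take $\bar u(t)=\Phi(t,G^T(t,\bar x(t))q(t))$ on $(S,T]$. This function is bounded and left continuous, and it has right limits. Let $u^\pm$ be its one-sided limits at $t\in(S,T)$. Adding the variational inequalities that characterize $u^+$ and $u^-$ gives

$$\sigma|u^+-u^-|^2\le\sum_j\mu_j(\{t\})\langle b_j(t),u^+-u^-\rangle=\sum_j\mu_j(\{t\})\big(\dot\phi_j(t^+)-\dot\phi_j(t^-)\big).$$

If $\mu_j(\{t\})>0$, then $\phi_j$ has a maximum at $t$. The right side is therefore non-positive, and $u^+=u^-$. At $S$ we define $\bar u$ by its right limit. Finally, (2.3) and (H1) bound $\dot p$. $\square$

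**Lemma 5.2** *Assume the hypotheses of Theorem 3.3 other than (L).*

*(i) There is a bounded selection $\beta(t)\in\mathcal M(t,q(t))$, $t\in(S,T)$. If $t\to t_0$ from one side and $q_0=\lim q(t)$, every cluster point of $\beta(t)$ belongs to $\mathcal M(t_0,q_0)$.*

*(ii) Let $I_+$ be the union of the supports of the elements of $\mathcal M(t_0,q_0)$, and let $P$ be the orthogonal projection onto $W=\{c_i(t_0):i\in I_+\}^\perp$. Then $P\nabla^2_{uu}\Lambda(t_0,\bar u(t_0),q_0,\beta)$ is the same for all $\beta\in\mathcal M(t_0,q_0)$.*

**Proof.** (i) At each time for which (S) holds, use Carathéodory's theorem to choose $\beta(t)$ so that the $c_i(t)$ with $\beta_i(t)>0$ are linearly independent. Suppose $|\beta(t_k)|\to\infty$. We may assume that $t_k\to t$ and that the support is a fixed set $I$, necessarily contained in $\mathcal T(t)$. The sums $\sum_i\beta_i(t_k)c_i(t_k)$ are bounded. Normalizing and passing to the limit gives a nontrivial non-negative relation among the $c_i(t)$, $i\in I$. This contradicts either alternative in (CR).

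The map $\mathcal M$ has closed graph, since $\mathcal T(s)\subset\mathcal T(t)$ for $s$ near $t$. As $q$ is left continuous, cluster points from the left extend the selection to all of $(S,T)$. Closedness also gives the last assertion.

(ii) Let $\gamma$ be the difference of two elements of $\mathcal M(t_0,q_0)$. It is supported in $I_+$, and $\sum_i\gamma_ic_i(t_0)=0$. Choose $I_0\subset I_+$ indexing a basis of $W^\perp$. By (CR), for $u$ near $\bar u(t_0)$,

$$\sum_{i\in I_+}\gamma_i\nabla_ud_i(t_0,u)=\sum_{i\in I_0}\theta_i(u)\nabla_ud_i(t_0,u),$$

where the $\theta_i$ are $C^1$ and vanish at $\bar u(t_0)$. Differentiating at that point shows that the range of $\sum_i\gamma_i\nabla^2_{uu}d_i(t_0,\bar u(t_0))$ lies in $W^\perp$. $\square$

Independence of the multiplier, as in (ii), is a known feature of second-order conditions under constant rank; compare [1].

**Lemma 5.3** *Let $\bar u$ be continuous. Then $\kappa(t)<\infty$ for every $t$. If (CPLD)$_t$ holds, $\kappa$ is bounded near $t$.*

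**Proof.** Apply Carathéodory's theorem to the generators $b_j(t)$, $\pm c_i(t)$ of $K(t)$. Every element of $K(t)$ has an admissible representation on a linearly independent subfamily. There are finitely many subfamilies, so $\kappa(t)<\infty$.

Suppose $t_k\to t$ and $\kappa(t_k)\to\infty$. Then there are unit vectors in $K(t_k)$ with such representations whose coefficient sums tend to infinity. Along a subsequence the subfamily is fixed, and by continuity it is active at $t$. Dividing by the coefficient sums and passing to the limit shows that it is positively dependent at $t$. It is independent at each $t_k$, so (CPLD)$_t$ fails. $\square$

The next lemma takes the place of the multiplier estimates in earlier work. It assumes nothing about the vectors $e_a$.

**Lemma 5.4** *Let $W$ be a Euclidean space, $A$ a positive definite operator on $W$, and $e_1,\dots,e_N\in W$. There is a constant $M$, depending only on these data, with the following property.*

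*Let $\Delta$ be a compact interval, $v:\Delta\to W$ continuous, $Z_1,\dots,Z_N\subset\Delta$ closed, and $\varepsilon\ge0$. Write $\mathcal A[s,t]=\{a:Z_a\cap[s,t]\ne\emptyset\}$. Suppose that*

$$|\langle e_a,v(t)\rangle|\le\varepsilon\quad\text{for }t\in Z_a,\ a=1,\dots,N,\tag{5.1}$$

$$\operatorname{dist}\big(A(v(t)-v(s)),\ \operatorname{span}\{e_a:a\in\mathcal A[s,t]\}\big)\le\varepsilon\quad\text{for }[s,t]\subset\Delta.\tag{5.2}$$

*Then $|v(t)-v(s)|\le M\varepsilon$ for all $s,t\in\Delta$.*

**Proof.** There is $M_0$ such that, for all $\mathcal A\subset\{1,\dots,N\}$ and $\xi\in W$,

$$|\xi|\le M_0\Big(\operatorname{dist}\big(A\xi,\operatorname{span}\{e_a\}_{a\in\mathcal A}\big)+\max_{a\in\mathcal A}|\langle e_a,\xi\rangle|\Big),\tag{5.3}$$

an empty maximum being zero. Indeed, the bracket is a seminorm, and if it vanishes then $\langle A\xi,\xi\rangle=0$. So it is a norm.

Let $E=\max_a|e_a|$. We find, by induction on $k$, constants $M_k$ such that $|v(t)-v(s)|\le M_k\varepsilon$ whenever $\mathcal A[s,t]$ has at most $k$ elements. For $k=0$, use (5.2) and (5.3).

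Suppose $M_k$ has been found and $\mathcal A=\mathcal A[s,t]$ has $k+1$ elements. Put

$$s'=\max_{a\in\mathcal A}\ \min\,(Z_a\cap[s,t]).$$

For $s\le\tau<s'$, the set $\mathcal A[s,\tau]$ has at most $k$ elements. By induction and continuity, $|v(\tau)-v(s)|\le M_k\varepsilon$ on $[s,s']$; this is trivial if $s'=s$. Each $Z_a$ with $a\in\mathcal A$ meets $[s,s']$, so (5.1) gives

$$|\langle e_a,v(s)\rangle|\le(1+EM_k)\varepsilon\quad\text{for all }a\in\mathcal A.$$

Arguing backwards from $t$ gives the same bound for $v(t)$. Now (5.2) and (5.3) yield

$$|v(t)-v(s)|\le M_0(3+2EM_k)\varepsilon.$$

Take $M_{k+1}=\max\{M_k,M_0(3+2EM_k)\}$, and finally $M=M_N$. $\square$

We also need a classical fact about real functions.

**Lemma 5.5** *Let $v:[s,t]\to\mathbb R^m$ be pointwise Lipschitz at every point. Then $v$ is differentiable a.e., and $|v(t)-v(s)|\le\int_s^t|\dot v|$.*

**Proof.** The first assertion is Stepanov's theorem. For the second we may take $v$ scalar. The compact sets

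$$E_N=\{\tau:|v(\tau')-v(\tau)|\le N|\tau'-\tau|\text{ for all }\tau'\}$$

increase to $[s,t]$. Let $v_N$ be a Lipschitz extension of $v|_{E_N}$. Then $\dot v_N=\dot v$ a.e. on $E_N$, so

$$\operatorname{meas}v(E_N)\le\int_{E_N}|\dot v_N|\le\int_s^t|\dot v|.$$

Let $N\to\infty$, and note that $v([s,t])$ contains the interval between $v(s)$ and $v(t)$. $\square$

## 6 Proofs of Theorems 3.1–3.3 and Theorem 4.2

We first reduce Theorems 3.1 and 3.2 to Theorem 3.3, with $F=f+Gu$. Lemma 5.1 gives the required regularity of $\bar u$ and $p$. By (2.4), $\bar u(t)$ minimizes $\Lambda(t,\cdot,q(t),0)$ over $U(t)$ for a.e. $t$.

Janin's theorem [12] states that Kuhn–Tucker multipliers exist at a local minimizer of a $C^1$ inequality-constrained program if every subfamily of active gradients has locally constant rank. This gives (S). The sets $\mathcal M(t,q_0)$ are then nonempty by Lemma 5.2(i), and (L) follows from (H4) and (H5).

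**Proof of Theorem 3.3.** Let $\beta(\cdot)$ be the selection of Lemma 5.2.

*Step 1: Expansions at a fixed time.* Fix $t_0\in[S,T)$. Write

$$u_0=\bar u(t_0),\quad q_0=q(t_0^+),\quad b_j=b_j(t_0),\quad c_i=c_i(t_0),\quad w(t)=\bar u(t)-u_0,$$

$$A(\beta)=\nabla^2_{uu}\Lambda(t_0,u_0,q_0,\beta),\qquad\nu=-\nabla_u\Lambda(t_0,u_0,q_0,0).$$

Thus $\nu=\sum_i\beta_ic_i$ for every $\beta\in\mathcal M(t_0,q_0)$.

Let $J\subset\mathcal J(t_0)$ consist of those $j$ for which zeros of $\phi_j$ accumulate at $t_0$ from the right. We consider only $t\in(t_0,T)$ so close to $t_0$ that $\mathcal J(s)\subset J$ and $\mathcal T(s)\subset\mathcal T(t_0)$ for all $s\in(t_0,t]$. The symbol $R(t)$ denotes any quantity satisfying

$$|R(t)|\le k_0|t-t_0|+\eta(t)|w(t)|$$

for some constant $k_0$ and some $\eta(t)\to0$ as $t\downarrow t_0$.

The function $\dot\phi_j=\nabla_th_j+\langle\nabla_xh_j,F\rangle$ is continuous and vanishes at the zeros of $\phi_j$ in $(S,T)$. Hence $\dot\phi_j(t_0)=0$ for $j\in J$. Using Lipschitz continuity in $(t,x)$ and differentiability in $u$, we obtain

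$$\dot\phi_j(t)=\langle b_j,w(t)\rangle+R(t),\qquad j\in J,\tag{6.1}$$

$$d_i(t,\bar u(t))=\langle c_i,w(t)\rangle+R(t),\qquad i\in\mathcal T(t_0).\tag{6.2}$$

Since $p$ and $\nabla_xh_j(\cdot,\bar x(\cdot))$ are Lipschitz and the $\mu_j$ are finite,

$$q(t)-q_0=\sum_{j\in J}\mu_j((t_0,t))\nabla_xh_j(t_0,\bar x(t_0))+O(t-t_0).$$

Now $\Lambda$ is affine in $(q,\beta)$, the selection $\beta(t)$ is bounded, and $q(t)\to q_0$. Therefore

$$0=\nabla_u\Lambda(t,\bar u(t),q(t),\beta(t))=\nabla_u\Lambda(t_0,u_0,q(t),\beta(t))+A(\beta(t))w(t)+R(t),$$

that is,

$$A(\beta(t))w(t)=\nu-\sum_{i\in\mathcal T(t_0)}\beta_i(t)c_i+\sum_{j\in J}\mu_j((t_0,t))b_j+R(t).\tag{6.3}$$

In (6.1)–(6.3), the constant $k_0$ can be chosen independently of $t_0$. It depends only on bounds and Lipschitz constants for the data near the compact graph of $(\bar x,\bar u)$, on bounds for $q$, $\dot p$ and $\beta(\cdot)$, and on the masses of the $\mu_j$. In Steps 2 and 3, constants may depend on $t_0$.

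*Step 2: Reduction to a subspace.* Take $I_+$, $W$ and $P$ from Lemma 5.2(ii). The convex set $\mathcal M(t_0,q_0)$ contains an element $\bar\beta$ whose support is $I_+$.

Complementarity and (6.2) give $\langle\sum_i\beta_i(t)c_i,w(t)\rangle=R(t)$. By Lemma 5.2(i), $\sum_i\beta_i(t)c_i\to\nu$. Thus $\langle\nu,w(t)\rangle=R(t)$, and (6.2) yields

$$\sum_{i\in I_+}\bar\beta_i\,d_i(t,\bar u(t))=R(t).$$

All terms on the left are non-positive, so each is an $R(t)$. By (6.2) again, $\langle c_i,w(t)\rangle=R(t)$ for $i\in I_+$. With $v=Pw$, this means

$$w(t)=v(t)+R(t).\tag{6.4}$$

Lemma 5.2 also gives $PA(\beta(t))\to PA(\bar\beta)$. Let $A$ be the restriction of $PA(\bar\beta)$ to $W$. By (L) and Lemma 5.2(ii),

$$\langle A(\beta)\xi,\xi\rangle=\langle A\xi,\xi\rangle\ge\sigma|\xi|^2\quad\text{for all }\xi\in W,\ \beta\in\mathcal M(t_0,q_0).\tag{6.5}$$

Apply $P$ to (6.3). Since $P\nu=0$, we get

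$$Av(t)=\sum_{j\in J}\mu_j((t_0,t))Pb_j-\sum_{i\in\mathcal T(t_0)}\beta_i(t)Pc_i+R(t).\tag{6.6}$$

Finally, (6.1), (6.2) and (6.4) give

$$\langle Pb_j,v(t)\rangle=R(t)\ \text{ if }j\in\mathcal J(t),\qquad\langle Pc_i,v(t)\rangle=R(t)\ \text{ if }i\in\mathcal T(t).\tag{6.7}$$

*Step 3: The pointwise bound.* For small $\delta>0$, let $\omega(\delta)=\max_{[t_0,t_0+\delta]}|w|$. On $(t_0,t_0+\delta]$, all remainders in (6.4), (6.6) and (6.7) are bounded by

$$\varepsilon=k_1\delta+\bar\eta(\delta)\omega(\delta),$$

where $k_1$ is independent of $\delta$ and $\bar\eta(\delta)\to0$ as $\delta\downarrow0$.

Apply Lemma 5.4 on $[t_1,t_0+\delta]$, where $t_0<t_1<t_0+\delta$. The vectors are $Pb_j$ ($j\in J$) and $Pc_i$ ($i\in\mathcal T(t_0)$), and the closed sets are the sets of times at which the corresponding constraints are active. Condition (5.1) follows from (6.7).

If the $j$th state constraint is inactive throughout $[s,t]$, then $\mu_j((t_0,t))=\mu_j((t_0,s))$. If the $i$th control constraint is inactive throughout $[s,t]$, then $\beta_i(s)=\beta_i(t)=0$. Subtracting (6.6) at $s$ from (6.6) at $t$ therefore gives (5.2), with $2\varepsilon$ in place of $\varepsilon$.

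Hence $|v(t)-v(t_1)|\le2M\varepsilon$, with $M$ independent of $t_1$ and $\delta$. Let $t_1\downarrow t_0$ and use (6.4) to obtain

$$\omega(\delta)\le(2M+1)\big(k_1\delta+\bar\eta(\delta)\omega(\delta)\big).$$

For small $\delta$ it follows that $\omega(\delta)\le2(2M+1)k_1\delta$.

The same argument applies to the left of any $t_0\in(S,T]$, with $q_0=q(t_0^-)$ and with $-\mu_j([t,t_0))$ in place of $\mu_j((t_0,t))$. The sign of these coefficients has not been used. As $\bar u$ is bounded, (1.2) follows at every time.

*Step 4: The derivative estimate.* By Lemma 5.5, $\bar u$ is differentiable a.e. A subset of $\mathbb R$ has only countably many points that are isolated from the right. So, for a.e. $t_0\in(S,T)$, the derivative $\xi=\dot{\bar u}(t_0)$ exists and $J=\mathcal J(t_0)$. Fix such a $t_0$ and put $\kappa=\kappa(t_0)$. In this step all constants are independent of $t_0$.

Divide (6.1) by $t-t_0$ and pass to the limit along zeros of $\phi_j$. This gives $|\langle b_j,\xi\rangle|\le k_0$ for $j\in\mathcal J(t_0)$. Expansion (6.2) holds on both sides of $t_0$, and its left side is non-positive. Hence $|\langle c_i,\xi\rangle|\le k_0$ for $i\in\mathcal T(t_0)$. By the definition of $\kappa$,

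$$|\langle y,\xi\rangle|\le k_0\kappa|y|\quad\text{for all }y\in K(t_0).\tag{6.8}$$

Apart from the remainder, the right side of (6.3) lies in the closed cone $K(t_0)$. Divide by $t-t_0$ and pass to the limit along a sequence for which $\beta(t)\to\beta^*\in\mathcal M(t_0,q_0)$. With $B=A(\beta^*)$, we obtain $\operatorname{dist}(B\xi,K(t_0))\le k_0$. Also $\|B\|\le k_2$, by the Lipschitz bounds on the $u$-derivatives of the data. Therefore (6.8) gives

$$\langle B\xi,\xi\rangle\le k_0\kappa(k_2|\xi|+k_0)+k_0|\xi|.$$

Let $\xi_1$ be the projection of $\xi$ onto $\operatorname{span}\{c_i:i\in\mathcal T(t_0)\}\subset K(t_0)$. Taking $y=\xi_1$ in (6.8) gives $|\xi_1|\le k_0\kappa$. Since $\xi-\xi_1\in W$, (6.5) gives

$$\langle B\xi,\xi\rangle\ge\sigma|\xi-\xi_1|^2-3k_2|\xi_1||\xi|\ge\sigma|\xi|^2-(\sigma+3k_2)k_0\kappa|\xi|.$$

Together these imply $\sigma|\xi|^2\le k_3(1+\kappa)(1+|\xi|)$, which proves (3.1).

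*Step 5: The remaining conclusions.* Assertion (iii) of Theorem 3.1 follows from (3.1) and Lemma 5.5, applied on every subinterval. Combined with Lemma 5.3, it gives Lipschitz continuity near each $t$ satisfying (CPLD)$_t$. Compactness gives the global statement.

The ranks of the finitely many subfamilies of the $b_j(\cdot)$ and $c_i(\cdot)$ are lower semicontinuous, bounded and integer valued. On any open interval their sum attains a maximum, and all the ranks are constant near a maximizing point. Thus (CPLD)$_t$ holds on a dense open set. $\square$

**Proof of Theorem 4.2.** Assume (i). Linear dependence among the $c_i$ persists at nearby times, and so does independence. Hence every subfamily of the $c_i$ has constant rank on $[S,T]$, which gives (CR)(a).

To check (H3), let $u\in U(t)$ and let $u_s$ be its projection onto the polyhedron $U(s)$. Write $u-u_s=\sum_i\beta_ic_i(s)$ with $\beta_i\ge0$, using a linearly independent family of constraints active at $u_s$. Constancy of rank and compactness give $\sum_i\beta_i\le k|u-u_s|$, with $k$ independent of $s$. Then

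$$|u-u_s|^2=\sum_i\beta_id_i(s,u)\le k|u-u_s|\max_i|d_i(s,u)-d_i(t,u)|,$$

so $u_s\to u$ as $s\to t$. Theorem 3.2 now gives (ii).

Suppose that (i) fails. Then some family $\{b_j\}_{j\in J}\cup\{c_i\}_{i\in I}$ is positively dependent at a time $t_0$, and linearly independent at distinct interior times $t_k\to t_0$, $k\ge1$. Choose signs $\theta_i=\pm1$ so that the family

$$\{e_a\}=\{b_j\}_{j\in J}\cup\{\theta_ic_i\}_{i\in I},$$

indexed by the disjoint union of $J$ and $I$, satisfies $0\in\operatorname{co}\{e_a(t_0)\}$.

Let $v_k=\sum_a\lambda^k_ae_a(t_k)$ be the convex combination of least norm. Then $0<|v_k|\to0$. Pass to a subsequence on which the support of $\lambda^k$ is fixed, and shrink $J$ and $I$ to this support. Minimality of $|v_k|$ gives

$$\langle e_a(t_k),v_k\rangle=|v_k|^2\quad\text{for all }a.$$

Choose disjoint nontrivial intervals $\Delta_k\subset(S,T)$, containing $t_k$ and of length at most $2^{-k}|v_k|^2$. Define absolutely continuous functions $\bar u$ and $\pi_a$, vanishing at $S$, by

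$$\dot{\bar u}=\frac{v_k}{|v_k|^2},\qquad\dot\pi_a=\frac{\lambda_a^k}{|v_k|^2}\qquad\text{on }\Delta_k,$$

with zero derivatives elsewhere. Then $\bar u$ is not Lipschitz, and each $\pi_a$ is nondecreasing with values in $[0,1]$.

On $\Delta_k$ we have $|e_a(t)-e_a(t_k)|=O(|v_k|^2)$. Hence both $\langle e_a,\dot{\bar u}\rangle$ and $\dot{\bar u}-\sum_a\dot\pi_ae_a$ are essentially bounded. It follows that the functions

$$\langle e_a,\bar u\rangle\qquad\text{and}\qquad z:=\bar u-\sum_a\pi_ae_a+\sum_{i\in I}c_i$$

are Lipschitz.

Take $L=\frac12|u-z(t)|^2$ and $g=0$. For $j=1,\dots,r$, let $h_j(x)=x_j$ and

$$\dot x_j=\langle b_j(t),u-\bar u(t)\rangle\quad(j\in J),\qquad\dot x_j=\langle b_j(t),u\rangle\quad(j\notin J).$$

If $r=0$, use a single constant state. For a large constant $N$, put

$$d_i=\langle c_i(t),u-\bar u(t)\rangle\quad(i\in I),\qquad d_i=\langle c_i(t),u\rangle-N\quad(i\notin I).$$

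Let $\bar x$ be the trajectory of $\bar u$ with $\bar x_j(S)=0$ for $j\in J$ and $\bar x_j(S)=-N$ otherwise, and let $C=\{(\bar x(S),\bar x(T))\}$. The data involve $\bar u$ only through the Lipschitz functions above, so this linear-quadratic problem belongs to $\mathscr C$. Along $(\bar x,\bar u)$, the constraints indexed by $J$ and $I$ are always active and the others are strictly satisfied.

Take $p=0$, $\mu_j=d\pi_j$ for $j\in J$, and $\mu_j=0$ otherwise. With $\beta_i=1-\theta_i\pi_i\ge0$ for $i\in I$, the definition of $z$ reads

$$\bar u-z-G^Tq+\sum_{i\in I}\beta_ic_i=0.$$

By convexity this gives (2.4), and the other conditions of Definition 2.1 are immediate. So $(\bar x,\bar u)$ is a normal extremal with a non-Lipschitz control. By strict convexity it is the unique minimizer. $\square$
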